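\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=0.8in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{{\mathbf A}}
\newcommand{\B}{{\mathbf B}}
\newcommand{\Cy}{{\mathbf C}}
\newcommand{\D}{{\mathbf D}}
\newcommand{\X}{{\mathbf X}}
\newcommand{\Q}{{\mathbf Q}}
\newcommand{\Z}{{\mathbf Z}}
\newcommand{\Ga}{{\mathbf \Gamma}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\TT}{{\mathbb T}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\begin{center}
{\large\bf THE ALGEBRAIC BOUNDARY OF $D$-STABILITY\\ AND AN EXACT TEST FOR GENERIC MATRICES OF ANY ORDER}
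\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A real matrix is $D$-stable if it stays stable under every positive diagonal scaling. This property has an explicit characterization up to order three, and there are test procedures for order four. For every order, we determine the Zariski closure of the boundary of the set of $D$-stable matrices. It consists of the zero sets of the principal minors and of one irreducible hypersurface for each Schur complement of order $m\ge3$ in a principal submatrix. We compute the degree of the defining polynomial exactly. We also eliminate all variables but one from Johnson's criterion. This gives a test that is necessary and sufficient for all matrices outside a proper algebraic subset. It uses one univariate polynomial for each of these Schur complements, of degree $2$, $12$, $44$, $220$ for $m=3,4,5,6$. Finally, robust $D$-stability of an arbitrary $4\times4$ matrix is decided by the signs of its principal minors, eight of Cain's inequalities and one semidefinite program. This last method fails for order five.
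\end{abstract}

\section*{Introduction}
A real $n\times n$ matrix $\A$ is \emph{stable} if its eigenvalues have positive real parts, and \emph{$D$-stable} if $\D\A$ is stable for every positive diagonal matrix $\D$. We write $\cD_n$ for the set of $D$-stable matrices. Matrices in the interior of $\cD_n$ are called \emph{robustly $D$-stable}. The notion of $D$-stability goes back to Arrow and McManus \cite{AM}; its history and applications are surveyed in \cite{KU}.

Johnson \cite{J} proved that a stable matrix is $D$-stable if and only if $\det(\A+i\D)\ne0$ for all positive diagonal $\D$. The problem is to remove the $n$ parameters from this condition. Cain \cite{CA} did so for $n=3$. Procedures for $n=4$ were given in \cite{KL,IJP}, and conditions for $n=5$ were studied in \cite{BU}. The recent Lyapunov characterization of robust $D$-stability \cite{CS} holds for all $n$, but still quantifies over $\D$. Kushel \cite{K26} expands $\det(\A+i\D)$ along a tree, in which each index is either deleted or has its parameter set to zero. She eliminates two parameters exactly. The degrees then grow, and she continues with sufficient conditions only. Quantifier elimination guarantees that some description of $\cD_n$ by polynomial inequalities exists. It does not say which polynomials are needed.

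The goal of this paper is to carry the elimination to the end and to identify these polynomials. To each vertex of the delete/zero tree corresponds a Schur complement in a principal submatrix of $\A$, which we call a \emph{node}. For each $m\ge3$ we construct two irreducible polynomials, $\Delta_m(\B)$ and $R_m(\B,\tau)$, in the entries of an $m\times m$ matrix $\B$. We prove the following.
\begin{enumerate}
\item[-] The boundary of $\cD_n$ is Zariski dense in the union of the hypersurfaces on which a principal minor vanishes, or $\Delta_m$ vanishes at a node (Theorem \ref{boundary}). Hence every exact polynomial criterion in order $n$ contains a multiple of $\Delta_n$. The polynomial $\Delta_3$ is Cain's.
\item[-] A generic matrix is $D$-stable if and only if its principal minors are positive and, for every node $\B$ of order $m\ge3$, the positive roots of $R_m(\B,\cdot)$ pass a sign test (Theorem \ref{test}). The test is formed from the gradient of $R_m$. As a test of robust $D$-stability it never gives a wrong answer, but it can be inconclusive for non-generic matrices.
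\item[-] The degrees are given by a closed formula (Theorem \ref{degrees}). For $n=5$ the test uses forty quadratics, ten polynomials of degree $12$ and one of degree $44$.
\item[-] For $n=4$ the problem has a hidden convexity, which needs no genericity assumption (Theorem \ref{four}). It is lost for $n=5$.
\end{enumerate}

Several of our tools are standard. Locating a real solution at a critical point of a coordinate is the critical point method \cite{BPR}; related conditions for multiaffine families appear in \cite{PK}. Recovering a singular point from the gradient of a discriminant, and finding the degree from a Lefschetz pencil, are classical \cite{GKZ}. The work here is to make them apply to Johnson's determinant. Its zero set is singular for large $n$, so we keep the kernel vectors as unknowns. We then have to show that the critical equations have no extra components, and that every candidate hypersurface really bounds $\cD_n$.

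The paper is organized as follows. Section 1 collects notations and basic facts. Section 2 constructs the two polynomials, and Section 3 computes their degrees. The test is proved in Section 4 and the description of the boundary in Section 5. Section 6 treats order four. Section 7 contains examples.

\section{Basic results on $D$-stability}
\subsection{Preliminary definitions and notations}
For $\alpha\subseteq[n]=\{1,\dots,n\}$, let $\A[\alpha]$ be the principal submatrix and $A(\alpha)$ its determinant, with $A(\emptyset)=1$. A \emph{$P$-matrix} is a real matrix with positive principal minors. For disjoint $\alpha\neq\emptyset$ and $\beta$ with $A(\beta)\ne0$, the \emph{node} $\A[\alpha|\beta]$ is the Schur complement of $\A[\beta]$ in $\A[\alpha\cup\beta]$. Its order is $|\alpha|$, and $\A$ is one of its own nodes. Nodes of nodes are nodes, and nodes of $P$-matrices are $P$-matrices. The word \emph{generic} means outside a proper algebraic subset. We write $\D=\diag(d_j)$ and $\Z=\diag(z_j)$.

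Let $U=\CC^{2n}$ have coordinates $(x,u)$, and let $V_\A=\{(x,\A x)\}\subset U$. For $z\in(\PP^1)^n$ put
$$L(z)=\{(x,u):\ u_j+z_jx_j=0,\ j\in[n]\},$$
where the $j$th equation reads $x_j=0$ if $z_j=\infty$. With $\TT={\mathbb R}\cup\{\infty\}$, define the compact set of \emph{zeros}
$$\cZ(\A)=\{d\in\TT^n:\ V_\A\cap L(id)\ne0\}.$$
A finite $d$ is a zero when $\det(\A+i\D)=0$. If $d_j=0$ on $\beta$ and $d_j=\infty$ outside $\alpha\cup\beta$, then $d\in\cZ(\A)$ if and only if $(d_j)_{j\in\alpha}\in\cZ(\A[\alpha|\beta])$. So the nodes correspond to the faces of the cube $[0,\infty]^n$. A zero is \emph{positive} if it lies in $(0,\infty)^n$. For real $\A$ we have $\cZ(\A)=-\cZ(\A)$.

\subsection{The interior of $\cD_n$}
We use two classical facts. The principal minors of a $D$-stable matrix are nonnegative \cite{QR}. For a $P$-matrix $\A$, some positive diagonal $\D$ makes $\D\A$ stable \cite{FF}. The next lemma is essentially known (compare \cite{H} and \cite[Proposition 2]{CS}).

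\begin{lemma}\label{int}
For a real matrix $\A$ the following conditions are equivalent.
\begin{enumerate}
\item[\rm (i)] $\A$ is robustly $D$-stable.
\item[\rm (ii)] $\A$ is a $P$-matrix and $\cZ(\A)\cap[0,\infty]^n=\emptyset$.
\item[\rm (iii)] $\A$ is a $P$-matrix and no node of order at least $3$ has a positive zero.
\end{enumerate}
\end{lemma}
{\bf Proof.} A $P$-matrix has no zero at a vertex of the cube, and a $P$-matrix of order $1$ or $2$ has no positive zero. Hence (ii) and (iii) are equivalent.

Condition (ii) is open, by compactness. Under (ii), some $\D\A$ is stable, and no eigenvalue meets the imaginary axis as $\D$ varies. This proves (i).

Assume (i). A vanishing principal minor takes negative values nearby, so $\A$ is a $P$-matrix. Suppose $0\ne(x,\A x)\in L(id)$ with $d\in[0,\infty]^n$. The vectors $\re x$ and $\im x$ are independent. Otherwise we could take $x$ real, and then $x_j(\A x)_j=0$ for all $j$, so that a principal minor would vanish. Choose a positive $d'$ near $d$ and $(x',u')\in L(id')$ near $(x,\A x)$. There is a real $\A'$ near $\A$ with $\A'x'=u'$. It is not $D$-stable, a contradiction. $\square$

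\subsection{Cyclic matrices}
Let $\Cy_\gamma$ have entries $c_{jj}=1$, $c_{j+1,j}=-1$, $c_{1n}=\gamma$ and zeros elsewhere. This is the matrix of the secant criterion (see \cite{AS}). Its proper principal minors equal $1$, and
$$\det(\Cy_\gamma+\Z)=\prod_j(1+z_j)+\gamma .$$
Let $\gamma>0$. Then $d_j=\tan\theta_j$, $0\le\theta_j\le\pi/2$, is a zero if and only if $\sum\theta_j\equiv\pi\pmod{2\pi}$ and $\gamma\prod\cos\theta_j=1$. The function $\log\cos$ is decreasing and strictly concave. Hence for $n\ge3$ and $\gamma=\sec^n(\pi/n)$, the only zero in $[0,\infty]^n$ is given by $\theta_1=\dots=\theta_n=\pi/n$.

\section{Eliminating the variables}
\subsection{The critical equations}
Let $n\ge3$ and $k\in\{n-1,n\}$. Consider the equations
\begin{gather}
(\A+\Z)x=0,\qquad(\A-\Z)x'=0,\label{right}\\
(\A+\Z)^Ty=0,\qquad(\A-\Z)^Ty'=0,\qquad x_jy_j=x_j'y_j'\quad(j\le k).\label{left}
\end{gather}
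System \eqref{left} has a solution $(y,y')\ne0$ exactly when the differential of \eqref{right} with respect to $x,x',z_1,\dots,z_k$ is not onto. Let $\cX_k$ be the variety of complex solutions $(\A,z,x,x',y,y')$ such that $x\ne0$, $x'\ne0$, $(y,y')\ne0$ and all principal minors of $\A$ are nonzero. The group $(\CC^*)^3$ acts freely on $\cX_k$ by
$$(x,x',y,y')\mapsto(\lambda x,\ \lambda'x',\ \nu y/\lambda,\ \nu y'/\lambda').$$

\begin{lemma}\label{real}
Let $\A$ be real with nonzero principal minors, and let $(\A+i\D)x=0$ with $\D$ real and $x\ne0$. If the real map $(x,d_1,\dots,d_k)\mapsto(\A+i\D)x$ is not a submersion at this point, then $(\A,id,x,\bar x,y,\bar y)\in\cX_k$ for some $y$.
\end{lemma}
{\bf Proof.} Some functional $w\mapsto\re y^Tw$ with $y\neq0$ vanishes on the image of the differential. This says that $(\A+i\D)^Ty=0$ and that $x_jy_j$ is real for $j\le k$. $\square$

\medskip
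Put $p(z)=\det(\A+\Z)$. Where both $\A\pm\Z$ have corank one, System \eqref{right} is locally equivalent, up to the scaling of $x$ and $x'$, to $p(z)=p(-z)=0$. There the adjugate of $\A+\Z$ is proportional to $xy^T$, provided $y\neq0$. Call a point of $\cX_k$ \emph{good} if:
\begin{enumerate}
\item[(a)] both $\A\pm\Z$ have corank one;
\item[(b)] $z,x,x',y,y'$ have no zero entries, and $x_jx_n'\ne x_j'x_n$ for $j<n$;
\item[(c)] $x_ny_n\ne x_n'y_n'$, in the case $k=n-1$;
\item[(d)] the system $p(z)=p(-z)=0$ in the unknowns $z_1,\dots,z_k$ has an ordinary double point there.
\end{enumerate}
The good points form a Zariski open set.

\begin{lemma}\label{irr}
The variety $\cX_k$ is irreducible of dimension $N=n^2+n+2-k$, and it contains good points.
\end{lemma}
{\bf Proof.} {\bf Step 1: a good point.} Take $\A=\Cy_\gamma$ and $z_j=i\tan\theta_j$, where $0<\theta_j<\pi/2$, $\sum\theta_j=\pi$ and $\gamma=\prod\sec\theta_j$. Choose $\theta_1=\dots=\theta_k$, and if $k=n-1$ choose $\theta_n\neq\theta_1$. The coranks are one, and $x_jy_j$ is a nonzero multiple of $1/(1+z_j)$. We may therefore normalize $x_jy_j=1$ for $j\le k$ and put $x'=\bar x$, $y'=\bar y$. Condition (c) follows. The ratio $x_j/x_n=\prod_{l>j}(1+z_l)$ is not real for $j<n$, which gives (b). In the coordinates $s_j=\log(1+z_j)$, the two equations say that $\sum s_j$ and $\sum\log(2-e^{s_j})$ are constant. On the hyperplane $\sum_{j\le k}ds_j=0$, the Hessian of the second sum is a nonzero multiple of $\sum_{j\le k}ds_j^2$. This form is nondegenerate, which gives (d).

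{\bf Step 2: a lower bound.} There are $n^2+5n$ unknowns and $4n+k$ equations. The relation $y^T(\A+\Z)x=0$ follows from \eqref{right}, so locally one equation for $y$ is redundant. The same holds for $y'$. Hence every component has dimension at least $N$. It remains to split $\cX_k$ into one irreducible piece of dimension $N$ and pieces of smaller dimension.

{\bf Step 3: the fibres.} Since $\det\A\neq0$, the vectors $x,x'$ are independent. So are $y,y'$, unless one of them is zero. From now on we use no other property of $\A$. Fix $(z,x,x',y,y')$. The equations prescribe $\A$ on $x,x'$ and $\A^T$ on $y,y'$. They are compatible if and only if
\begin{equation}\label{compat}
y^T\Z x'=0,\qquad y'^T\Z x=0 .
\end{equation}
Their solutions $\A$ then form an affine space. Its dimension is $(n-2)^2$ if $y,y'\ne0$, and $(n-1)(n-2)$ otherwise.

If $y'=0$, then $x_jy_j=0$ for $j\le k$, and \eqref{compat} is one nontrivial equation on $(z,x')$. This piece has dimension at most $(4n-k-1)+(n-1)(n-2)=N-1$. The case $y=0$ is the same.

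{\bf Step 4: the base.} Let $B_j$ be the set of quintuples $(z_j,x_j,x'_j,y_j,y'_j)$, subject to $x_jy_j=x'_jy'_j$ if $j\le k$. It is irreducible, and $\dim\prod B_j=5n-k$. Equations \eqref{compat} read $\sum f_j=0$, where
$$f_j=z_j(y_jx_j',\ y_j'x_j):B_j\to\CC^2 .$$
The zero fibre of $f_j$ has codimension at least one. Every other fibre has codimension at least two. Indeed, if its first coordinate is nonzero, then $(z_j,y_j,x'_j)$ lies on a surface. The pair $(x_j,y_j')$ then lies in a finite set for $j\le k$, and on a curve for $j>k$. It follows that all fibres of $f_j+f_l$ on $B_j\times B_l$, $j\neq l$, have codimension at least two. Since $n\ge3$, the solutions of \eqref{compat} with a zero entry in some third factor have dimension at most $5n-k-3$.

If no entry is zero, then $(x,x',y,y')$ ranges over a torus of dimension $4n-k$, and \eqref{compat} is linear in $z$. Where the two linear equations are independent, we get an irreducible variety of dimension $5n-k-2$. They are dependent only when the ratios $y_j'x_j/(y_jx_j')$ all coincide, which has codimension $n-1$ in the torus. That part has dimension at most $4n-k\le 5n-k-3$. Since $(5n-k-2)+(n-2)^2=N$, the proof is complete. $\square$

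\subsection{The polynomials $\Delta_n$ and $R_n$}
The \emph{parameter} of a point of $\cX_k$ is $\A$ if $k=n$, and $(\A,z_n)$ if $k=n-1$.

\begin{lemma}\label{poly}
There are polynomials $\Delta_n(\A)$ and $R_n(\A,\tau)$ with rational coefficients such that the parameters of $\cX_n$ and $\cX_{n-1}$ form dense subsets of the hypersurfaces
$$\Delta_n(\A)=0\qquad\mbox{and}\qquad R_n(\A,-z_n^2)=0,$$
respectively. Both left sides are irreducible over $\CC$. Let $\Ga$ be the matrix of partial derivatives of the respective polynomial with respect to the entries of $\A$. Over a generic point of either hypersurface, all points of $\cX_k$ are good, and
\begin{equation}\label{recover}
z_j=z_n\,\frac{(\A^T\Ga)_{jn}}{(\Ga\A^T)_{jn}}\qquad(j<n),
\end{equation}
with nonzero numerators and denominators. Over such a point, $z$ takes exactly two values $\pm z$ if $k=n$, and exactly one value if $k=n-1$.
\end{lemma}
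{\bf Proof.} Near a good point, solve $p(z)=0$ for $z_1$ and substitute into $p(-z)=0$. By the Morse lemma with parameters, the equation becomes
\begin{equation}\label{morse}
\xi_1^2+\dots+\xi_{k-1}^2=g,
\end{equation}
where $g$ is a holomorphic function of the parameter. Its differential is a nonzero multiple of the combination of the differentials of $p(z)$ and $p(-z)$ in which $dz_1,\dots,dz_k$ cancel. This combination is
\begin{equation}\label{dg}
y^T(d\A)x+y'^T(d\A)x'+(x_ny_n-x_n'y_n')\,dz_n .
\end{equation}
The matrix $\Ga_0=yx^T+y'x'^T$ has rank two, so $dg\ne0$. Thus the nearby parameters of $\cX_k$ fill the smooth hypersurface $g=0$. By Lemma \ref{irr}, the closure of the set of parameters is an irreducible hypersurface, and it is defined over $\mathbb Q$. For $k=n-1$ it is invariant under $z_n\mapsto-z_n$ and differs from $\{z_n=0\}$. Its equation is therefore even in $z_n$.

The points that are not good form an invariant subvariety of dimension less than $N$. Their parameters have dimension less than $N-3$, which is the dimension of the hypersurface. So over a generic point only good points occur, and by \eqref{dg} the matrix $\Ga$ is a nonzero multiple of $\Ga_0$ at each of them. Put ${\mathbf K}=y'x'^T-yx^T$. Equations \eqref{right} and \eqref{left} give
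$$\Ga_0\A^T={\mathbf K}\Z,\qquad\A^T\Ga_0=\Z{\mathbf K},\qquad\A^T\Ga_0\A^T=\Z\Ga_0\Z .$$
For $j<n$ we have $K_{jn}=(y_j/x_j')(x_jx_n'-x_j'x_n)\ne0$. The first two identities now give \eqref{recover}, so $z_n$ determines $z$. For $k=n$ the third identity determines $z_n^2$, because $(\Ga_0)_{nn}=2x_ny_n\ne0$. $\square$

\medskip
These polynomials can be computed from the principal minors. Let $p_j=\partial p/\partial z_j$ be the determinant of $\A+\Z$ with the index $j$ deleted. For matrices with nonzero principal minors, a dense part of $\cX_k$ is described by
\begin{equation}\label{elim}
p(z)=p(-z)=0,\qquad p_j(z)p_1(-z)=p_1(z)p_j(-z)\quad(2\le j\le k),\qquad p_1(z)p_1(-z)\ne0 .
\end{equation}
Eliminating $z_1,\dots,z_k$ from \eqref{elim} gives $R_n$ for $k=n-1$, and $\Delta_n$ for $k=n$.

\section{Computing the degrees}
Let $c_l$ be the coefficient of $a^{-1}$ in the Laurent expansion of $\big(\frac1a+\frac a{1-a}\big)^l$ at $a=0$. Thus $c_0,c_1,\dots=0,1,0,3,4,15,36,\dots$ Put
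$$e_n=\sum_{l=0}^n\binom nlc_lc_{n-l},\qquad r_n=\frac{e_n}2+e_{n-1},\qquad\delta_n=\frac{r_{n+1}}2-2^{n-2}.$$

\begin{theorem}\label{degrees}
Let $n\ge3$. The polynomial $R_n$ has degree $r_n$ in $\tau$. The polynomial $\Delta_n$ is homogeneous of degree $\delta_n$ in each row of $\A$. As $n\to\infty$, $r_n\sim6^n/(16\pi n)$ and $\deg\Delta_n=n\delta_n\sim3\cdot6^n/(16\pi)$.
\end{theorem}
The first values are as follows.
$$\begin{array}{c|cccc}
n&3&4&5&6\\\hline
r_n&2&12&44&220\\
\deg\Delta_n&12&72&510&3000
\end{array}$$
{\bf Proof.} {\bf Step 1: compactification.} Let $E$ be the variety of triples $(z,[v],[v'])$ with $0\neq v\in L(z)$ and $0\neq v'\in L(-z)$. It is a $\PP^{n-1}\times\PP^{n-1}$-bundle over $(\PP^1)^n$. Let $G$ be the Grassmannian of $n$-dimensional subspaces of $U$. For $V\in G$, the conditions $v,v'\in V$ define $Y_V\subset E$ by $2n$ equations. For $V=V_\A$ and finite $z$, these are Equations \eqref{right}.

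Each vertex $w\in\{0,\infty\}^n$ gives a divisor $H_w=\{V:V\cap L(w)\ne0\}$ of Pl\"ucker degree one. The complement of these $2^n$ divisors consists of the $V_\A$ with nonzero principal minors. Exchanging the coordinates $x_j$ and $u_j$ replaces $z_j$ by $1/z_j$ and preserves the whole construction. It turns a point with $z_j=\infty$ into a point with $z_j=0$, which is not good. Hence points at infinity do not affect the generic counts in Lemma \ref{poly}. In particular, $Y_V$ is smooth of dimension $n-2$ for generic $V$.

{\bf Step 2: the Euler characteristic.} Let $t_j$ be the class of a point in the $j$th factor $\PP^1$, and let $h,h'$ be the two hyperplane classes. Both $L(z)$ and $L(-z)$ form bundles with Chern roots $-t_1,\dots,-t_n$. Thus
$$c(E)=\prod_j(1+2t_j)(1+h-t_j)(1+h'-t_j),\qquad\chi(Y_V)=\int_Ec(E)\Big(\frac h{1+h}\Big)^n\Big(\frac{h'}{1+h'}\Big)^n$$
whenever the equations of $Y_V$ are transversal. To integrate over $E$, divide by $\prod(h-t_j)(h'-t_j)$, take the coefficient of $t_1\cdots t_n$, and take residues at $h=h'=0$. Modulo $t^2$,
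$$\frac{1+h-t}{h-t}\cdot\frac h{1+h}=1+\frac t{h(1+h)} .$$
Consequently
$$\chi(Y_V)=\operatorname{Res}_{h=0}\operatorname{Res}_{h'=0}\kappa^n,\qquad\kappa=2+\frac1{h(1+h)}+\frac1{h'(1+h')}.$$
For $h=-a$ we have $1+\frac1{h(1+h)}=-\big(\frac1a+\frac a{1-a}\big)$. Hence $\chi(Y_V)=(-1)^ne_n$. This computation is also valid for $n=2$.

{\bf Step 3: the degree of $R_n$.} We use the following standard formula. If a map from a compact complex manifold $X$ to $\PP^1$ has $M$ critical points, all nondegenerate, and has regular fibre $F$, then
\begin{equation}\label{lef}
M=(-1)^{\dim X}\big(\chi(X)-2\chi(F)\big).
\end{equation}
By (c) and \eqref{dg}, the polynomial $R_n$ depends on $\tau$. For generic $\A$, Lemma \ref{poly} shows that the critical points of $z_n:Y_{V_\A}\to\PP^1$ are nondegenerate. They correspond bijectively to the roots of $R_n(\A,-z_n^2)$, which are simple. The fibre over $\infty$ is regular, and it is the variety $Y$ of the matrix $\A[\{1,\dots,n-1\}]$. So \eqref{lef} gives $2\deg_\tau R_n=e_n+2e_{n-1}$.

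{\bf Step 4: the divisors $H_w$.} We claim that, for generic $V\in H_w$, the variety $Y_V$ has exactly one singular point, an ordinary double point. By symmetry let $w=0$, so that $V=V_\A$ for a generic singular matrix $\A$. Its other principal minors are nonzero, and its kernel vectors have no zero entries.

Consider a singular point with $z\ne0$, and exchange coordinates at the indices where $z_j=\infty$. If $x,x'$ were dependent, then $v$ would lie in $L(z)\cap L(-z)$, hence in $L(w')$ for some vertex $w'$. This forces $w'=0$ and then $z=0$. In the same way $y,y'$ are independent unless one is zero. So the counts in Steps 3 and 4 of Lemma \ref{irr} apply. They place $V$ either in the closure of $\{\Delta_n=0\}$ or in a set of codimension two. The former hypersurface is irreducible and contains a nonsingular matrix. Hence a generic $V\in H_0$ has no such point.

Near $z=0$, the equations say that the odd and even parts of $p$ vanish. The odd part has a nonzero linear term $\ell$. The even part is $\det\A+q(z)+O(|z|^4)$, with $q$ quadratic. For $\A=\Cy_{-1}$, the restriction of $q$ to $\ell=0$ is $-\frac12\sum z_j^2$. It is therefore nondegenerate for generic singular $\A$. This proves the claim, and gives the local form \eqref{morse} with $g$ a unit times $\det\A$.

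{\bf Step 5: the degree of $\Delta_n$.} Let $\mu$ be the Pl\"ucker degree of the closure of $\{\Delta_n=0\}$ in $G$. Take a generic line in $G$. It is transversal to this divisor and to the $H_w$, and it avoids the exceptional sets of codimension two. By \eqref{morse}, the total space $X\subset E\times\PP^1$ of the family $Y_V$ over this line is smooth, of dimension $n-1$. By Lemma \ref{poly} and Step 4, the map $X\to\PP^1$ has $2\mu+2^n$ critical points, all nondegenerate.

Along the line, one of the $n$ linear forms defining $V$ varies linearly. Let $t$ be the class of a point of the line. In the integral of Step 2, one factor $\frac h{1+h}$ is replaced by $\frac{h+t}{1+h+t}=\frac h{1+h}\big(1+\frac t{h(1+h)}\big)$. The same happens for $h'$, and a factor $1+2t$ is added. This multiplies $\kappa^n$ by $\kappa$, so $\chi(X)=(-1)^{n+1}e_{n+1}$. Now \eqref{lef} gives
$$2\mu+2^n=e_{n+1}+2e_n=2r_{n+1},$$
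that is, $\mu=2\delta_n$.

The divisor is invariant under rescaling the $2n$ coordinates of $U$, under the exchanges, and under permutations of $[n]$. Its equation therefore has the same weight in every coordinate. The total weight is $n\mu$, so each weight is $\mu/2$. The weight in $u_j$ is the degree of $\Delta_n$ in the $j$th row.

{\bf Step 6: asymptotics.} Consider the random walk with step $-1$ of probability $2/3$ and steps $s\ge1$ of probability $2^{-s}/3$. It is aperiodic, with mean $0$ and variance $8/3$. It is at $-1$ after $l$ steps with probability $2c_l/3^l$. By the local limit theorem, $2c_l/3^l\sim(16\pi l/3)^{-1/2}$. The binomial weights concentrate at $l=n/2$, so $e_n\sim3\cdot6^n/(32\pi n)$. Both estimates follow. $\square$

\section{A necessary and sufficient test}
For an $m\times m$ matrix $\B$ with $m\ge3$, let $\Ga=(\partial R_m/\partial b_{jl})(\B,\tau)$, and define
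$$\sigma_j(\B,\tau)=(\B^T\Ga)_{jm}\,(\Ga\B^T)_{jm},\qquad j=1,\dots,m-1 .$$

\begin{theorem}\label{test}
Let $\A$ be a real $n\times n$ matrix. Below, $\B$ ranges over its nodes of order $m\ge3$, and $\tau$ over the positive roots of $R_m(\B,\cdot)$.
\begin{enumerate}
\item[\rm 1.] If $\A$ is a $P$-matrix and every pair $(\B,\tau)$ has $\sigma_j(\B,\tau)<0$ for some $j$, then $\A$ is robustly $D$-stable.
\item[\rm 2.] If $\A$ is not a $P$-matrix, or some pair $(\B,\tau)$ has $\sigma_j(\B,\tau)>0$ for all $j$, then $\A$ is not robustly $D$-stable.
\item[\rm 3.] For generic $\A$, each $R_m(\B,\cdot)$ has $r_m$ simple complex roots, and no $\sigma_j$ vanishes at any of them. Such a generic matrix is $D$-stable if and only if it satisfies the hypothesis of Part 1.
\end{enumerate}
\end{theorem}
{\bf Proof.} 1. Suppose that the $P$-matrix $\A$ is not robustly $D$-stable. By Lemma \ref{int}, some node has a positive zero. Choose such a node $\B$ of least order $m$. Then $\cZ(\B)$ avoids the proper faces of $[0,\infty]^m$, so the positive zeros of $\B$ form a compact set. Take one with the largest $d_m$, and let $x$ be a kernel vector. The map of Lemma \ref{real} with $k=m-1$ is not a submersion there. Otherwise the implicit function theorem would allow us to increase $d_m$. We thus obtain a point of $\cX_{m-1}$ with $z=id$, and $\tau=d_m^2$ is a root of $R_m(\B,\cdot)$.

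By \eqref{recover}, the identity $z_j(\Ga\B^T)_{jm}=z_m(\B^T\Ga)_{jm}$ holds on a dense subset of $\cX_{m-1}$. It therefore holds on all of $\cX_{m-1}$. At our point it gives
$$\sigma_j=\frac{d_j}{d_m}(\Ga\B^T)_{jm}^2\ge0\qquad\mbox{for all }j<m,$$
contrary to the hypothesis.

2. At a generic point of the irreducible hypersurface $R_m(\B,-z_m^2)=0$, the numbers \eqref{recover} satisfy $\det(\B+\Z)=0$. By continuity this holds wherever the denominators are nonzero. Take $z_m=i\sqrt\tau$. If all $\sigma_j$ are positive, then
$$d_m=\sqrt\tau,\qquad d_j=\sqrt\tau\,(\B^T\Ga)_{jm}/(\Ga\B^T)_{jm}$$
is a positive zero of $\B$. Now apply Lemma \ref{int}.

3. The nodes of a generic matrix are generic. The exceptional subset of the hypersurface in Lemma \ref{poly} has dimension less than $m^2$, so it contains no point over a generic $\B$. Together with Theorem \ref{degrees}, this gives the first assertion. Hence either Part 1 or Part 2 applies. Finally, $\cD_n$ is semialgebraic, so a generic matrix is not on its boundary. $\square$

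\medskip
There are $\binom nm2^{n-m}$ nodes of order $m$. Once the polynomials are formed, the signs of the $\sigma_j$ at the positive roots are found by Sturm--Tarski sequences \cite{BPR}. Note that Parts 1 and 2 have no genericity assumption: the test can be inconclusive only when some $\sigma_j$ vanishes at a positive root.

\section{The boundary of the set of $D$-stable matrices}
For disjoint $\alpha,\beta$ with $|\alpha|\ge3$, let $S_{\alpha,\beta}$ be the closure of the set of complex matrices with $A(\beta)\neq0$ and $\Delta_{|\alpha|}(\A[\alpha|\beta])=0$. Where $A(\beta)\ne0$, replacing the block $\A[\alpha]$ by $\A[\alpha|\beta]$ is a change of coordinates. Hence $S_{\alpha,\beta}$ is an irreducible hypersurface.

\begin{theorem}\label{boundary}
For every $n$, the Zariski closure of the boundary $\partial\cD_n$ is the union of the hypersurfaces $\{A(\beta)=0\}$, $\beta\ne\emptyset$, and of all the hypersurfaces $S_{\alpha,\beta}$.
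\end{theorem}
{\bf Proof.} {\bf Step 1: the boundary lies in this union.} Let $\A\in\partial\cD_n$ have nonzero principal minors. Then $\A$ is a $P$-matrix. By Lemma \ref{int}, some node $\B=\A[\alpha|\beta]$ of order $m\ge3$ has a positive zero. Suppose that the map of Lemma \ref{real} with $k=m$ is a submersion there. Then every complex matrix close to $\B$ has a positive zero. Let $\A'$ be close to $\A$. Take $d_j$ small on $\beta$ and large outside $\alpha\cup\beta$, and form the Schur complement that removes these indices from $\A'+i\D$. It equals $\B'+i\D[\alpha]$ with $\B'$ close to $\B$. So every $\A'$ near $\A$ has a positive zero, contrary to $\A\in\partial\cD_n$. Hence the map is not a submersion, and $\Delta_m(\B)=0$.

It remains to find, inside each of our hypersurfaces, a smooth real piece of $\partial\cD_n$ of dimension $n^2-1$. Such a piece is Zariski dense in the hypersurface.

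{\bf Step 2: a local model.} Let $m=|\alpha|\geq3$, and let $\Cy=\Cy_\gamma$ have order $m$, with $\gamma=\sec^m(\pi/m)$. Let $x,y$ be the right and left kernel vectors at its unique zero in $[0,\infty]^m$. If a complex matrix $\B$ is close to $\Cy$, all its zeros in this cube are close to that point. There, with $d_j=\tan\theta_j$, they are the zeros of
$$\Phi(\B,\theta)=\log\Big(1-\frac{\det(\B+i\D)}{\prod(1+id_j)}\Big),\qquad\Phi(\Cy,\theta)=\log\gamma+\sum\log\cos\theta_j-i\Big(\sum\theta_j-\pi\Big).$$
The set $\im\Phi(\B,\cdot)=0$ is a smooth hypersurface, on which $\re\Phi$ has a nondegenerate maximum. Denote the maximal value by $g(\B)$. Then $g$ is real analytic, $g(\Cy)=0$, and
\begin{equation}\label{g}
\cZ(\B)\cap[0,\infty]^m\ne\emptyset\quad\Longleftrightarrow\quad g(\B)\ge0 .
\end{equation}
By the Lagrange multiplier rule, $dg=\re\big(\nu\,y^T(d\B)x\big)$ at $\Cy$, with $\nu\ne0$. Since $\re x$ and $\im x$ are independent, $\nu(y^Ta)(b^Tx)$ takes all complex values as $a,b$ range over real vectors. In particular, $dg$ does not vanish on real matrices.

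{\bf Step 3: placing the model on a face.} For $j\notin\alpha$, choose real $a_j,b_j$ so that $\omega_j=\nu(y^Ta_j)(b_j^Tx)$ equals $e^{-i\pi/4}$ for $j\in\beta$, and $-e^{i\pi/4}$ otherwise. Define $\A$ as follows. Its block outside $\alpha$ is the identity. Its $j$th column and $j$th row, restricted to $\alpha$, are $-\varepsilon a_j$ and $b_j^T$. Finally,
$$\A[\alpha]=\Cy-\varepsilon\sum_{j\in\beta}a_jb_j^T .$$
Then $\A[\alpha|\beta]=\Cy$, and $\A$ is a $P$-matrix for small $\varepsilon>0$. Remove the indices outside $\alpha$ from $\A+i\D$ by a Schur complement, with $d_j=\tan\theta_j$. The result is $\B(\theta)+i\D[\alpha]$, where
$$\B(\theta)=\A[\alpha]+\varepsilon\sum_{j\notin\alpha}\frac{1+e^{-2i\theta_j}}2\,a_jb_j^T,\qquad\theta\in[0,\pi/2]^{n-m}.$$
As $\varepsilon\to0$, the function $\varepsilon^{-1}g(\B(\theta))$ converges in $C^1$ to a constant plus $\frac12\sum\re(\omega_je^{-2i\theta_j})$. This limit has a unique maximum, at the vertex with $\theta_j=0$ on $\beta$ and $\theta_j=\pi/2$ elsewhere. All its partial derivatives are nonzero there. So for small fixed $\varepsilon$, the maximum of $g(\B(\theta))$ is attained at the same vertex. This remains true when $\A$ is replaced by any nearby real matrix $\A'$.

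By \eqref{g} and Lemma \ref{int}, such an $\A'$ is robustly $D$-stable if and only if $g(\A'[\alpha|\beta])<0$. Thus the smooth real hypersurface $g(\A'[\alpha|\beta])=0$ lies in $\partial\cD_n$. On it, the node has a positive zero that disappears under a small perturbation. By Lemma \ref{real}, this piece lies in $S_{\alpha,\beta}$.

{\bf Step 4: the principal minors.} We may assume $1\in\beta$. For $j\ge2$ put $a_{jj}=a_{j1}=1$, and put $a_{1j}=1$ for $j\in\beta$, $a_{1j}=-1$ otherwise. Let $a_{11}=|\beta|-1$, and let the other entries be zero. Removing the indices $2,\dots,n$ from $\A+i\D$ leaves $s(d)+id_1$, where
$$\re s(d)=a_{11}-\sum_{j\ge2}a_{1j}\cos^2\theta_j .$$
On $\TT^{n-1}$ this function has a unique minimum, which is nondegenerate and equal to zero. It is attained at the vertex with $d_j=0$ on $\beta$ and $d_j=\infty$ elsewhere. For real $\A'$ near $\A$, the function $\re s$ is still invariant under $d\mapsto-d$. Its unique minimum therefore stays at this vertex, where it equals $A'(\beta)/A'(\beta\setminus\{1\})$.

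If $A'(\beta)>0$, then $\re s>0$ everywhere, so $\cZ(\A')=\emptyset$. The values of $s$ at the vertices show that $\A'$ is a $P$-matrix, so it is $D$-stable. If $A'(\beta)<0$, it is not $D$-stable. This gives the required piece of $\{A(\beta)=0\}$. $\square$

\begin{corollary}
Let $n\ge3$. Suppose that a Boolean combination of sign conditions on finitely many nonzero polynomials in the entries decides $D$-stability of generic $n\times n$ matrices. Then one of these polynomials is divisible by $\Delta_n$.
\end{corollary}
{\bf Proof.} Otherwise, the real hypersurface of Step 3 with $\alpha=[n]$ has a point at which none of them vanishes. Their signs are constant near this point. But the matrices on one side of the hypersurface are $D$-stable, and those on the other side have a positive zero. $\square$

\section{Hidden convexity in order four}
At a good point of $\cX_n$, put ${\mathbf W}=\diag(y_j/x_j')$. Then $y={\mathbf W}x'$ and $y'={\mathbf W}x$, so ${\mathbf W}\A+\A^T{\mathbf W}$ annihilates both $x$ and $x'$. This suggests a comparison with \emph{diagonal stability}, that is, with the existence of a positive diagonal $\mathbf W$ making this matrix positive definite. Consider the convex set
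$${\mathcal K}(\A)=\{\X=\X^T\succeq0:\ \tr\X=1,\ (\A\X)_{jj}=0,\ j\in[n]\}$$
of real matrices. By separation of convex sets, a $P$-matrix is diagonally stable exactly when ${\mathcal K}(\A)$ is empty (compare \cite{BBP}).

Let $\Q_j$ be the real symmetric matrix with $x^*\Q_jx=\re(\bar x_j(\A x)_j)$. Then $(x,\A x)\in L(id)$ for some $d\in\TT^n$ if and only if all these forms vanish. A real positive semidefinite matrix of rank one or two can be written as $\X=\re(xx^*)$. It determines $x$ up to a phase and conjugation, and $(\A\X)_{jj}=\tr\Q_j\X=x^*\Q_jx$. So the zeros of $\A$ come from the points of rank at most two in ${\mathcal K}(\A)$.

\begin{lemma}\label{conn}
For every real $4\times4$ matrix $\A$, the quotient $\cZ(\A)/\pm$ is connected or empty.
\end{lemma}
{\bf Proof.} Let $\mathcal N$ be the set of real positive semidefinite $\X$ of trace one and rank at most two with $\tr\Q_j\X=0$ for $j=1,2,3$. Let ${\mathcal N}_\pm$ be its subsets where $\pm\tr\Q_4\X\ge0$.

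{\bf Step 1: the sets ${\mathcal N}_\pm$ are connected or empty.} It suffices to treat ${\mathcal N}_-$. Let $\X,\X'\in{\mathcal N}_-$, and suppose first that their ranges lie in one subspace of dimension three. Consider the convex set of positive semidefinite matrices of trace one that have range in this subspace and satisfy the three equations. If it contains no matrix of rank three, the segment from $\X$ to $\X'$ lies in ${\mathcal N}_-$. Otherwise its dimension is at least $6-4=2$, and its relative boundary is its intersection with $\mathcal N$. A closed half-space meets the boundary of a convex body of dimension at least two in a connected set. So $\X$ and $\X'$ lie in one component of ${\mathcal N}_-$.

In the remaining case, $\X=\re(xx^*)$ and $\X'=\re(x'x'^*)$ both have rank two. The vector $a=\re(\lambda x)$ satisfies
$$2a^T\Q_ja=|\lambda|^2x^*\Q_jx+\re(\lambda^2x^T\Q_jx).$$
The three real linear equations $\re(\mu\,x^T\Q_jx+\mu'x'^T\Q_jx')=0$, $j\le3$, have a nonzero solution $(\mu,\mu')\in\CC^2$. After a change of sign, the same expression is nonpositive for $j=4$. Put $a=\re(\sqrt\mu\,x)$ and $a'=\re(\sqrt{\mu'}\,x')$. Then $aa^T+a'a'^T$ is nonzero, and a positive multiple of it lies in ${\mathcal N}_-$. The first case connects this multiple to both $\X$ and $\X'$.

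{\bf Step 2: passing to the torus.} Let $\mathcal P$ be the set of pairs $(d,[x])\in\TT^3\times\PP^3$ such that $(x,\A x)$ satisfies the first three equations of $L(id)$. We identify $(d,[x])$ with $(-d,[\bar x])$. The map ${\mathcal P}\to\mathcal N$ is onto, and its fibres are images of products of points and circles. Since the spaces are compact and the fibres connected, the preimages of ${\mathcal N}_\pm$ are connected or empty. So are their projections $T_\pm$ to $T=\TT^3/\pm$. These projections are closed and cover $T$.

For fixed $d$, the admissible $[x]$ form a projective space, which is connected. Hence $d\in T_+\cap T_-$ if and only if $x^*\Q_4x$ vanishes on one of them, that is, if $d$ extends to a zero of $\A$. The determinant is affine in $d_4$, so these extensions form a point or a circle. It is therefore enough to show that $T_+\cap T_-$ is connected or empty.

{\bf Step 3: $T$ is unicoherent.} Suppose that $T_+\cap T_-$ splits into two disjoint nonempty closed sets. Take a continuous $f:T\to[0,1]$ equal to $0$ on one and to $1$ on the other. Define a map from $T$ to the unit circle by $e^{\pm i\pi f}$ on $T_\pm$. Its pullback to $\TT^3$ is even, so its winding numbers vanish, and it equals $e^{i\pi\varphi}$ with $\varphi$ continuous. The difference $\varphi(d)-\varphi(-d)$ is constant and vanishes at $d=0$, so $\varphi$ is defined on $T$. Now $\varphi-f$ is constant on $T_+$ and $\varphi+f$ is constant on $T_-$. Hence $f$ is constant on $T_+\cap T_-$, a contradiction. $\square$

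\medskip
By Cain's theorem \cite{CA}, a $3\times3$ $P$-matrix $\B$ has no positive zero if and only if
\begin{equation}\label{cain}
\sqrt{b_{11}B(\{2,3\})}+\sqrt{b_{22}B(\{1,3\})}+\sqrt{b_{33}B(\{1,2\})}>\sqrt{\det\B}.
\end{equation}
The set ${\mathcal K}(\A)$ is cut out of the semidefinite cone by $n+1$ linear equations. So the rank $r$ of an extreme point satisfies $r(r+1)/2\le n+1$ \cite{PA}. For $n\le4$ this gives $r\le2$.

\begin{theorem}\label{four}
Let $\A$ be a $4\times4$ $P$-matrix. If ${\mathcal K}(\A)$ is empty, then $\A$ is robustly $D$-stable. Otherwise, let $\re(xx^*)$ be any one extreme point of ${\mathcal K}(\A)$. Then $\A$ is robustly $D$-stable if and only if the following two conditions hold.
\begin{enumerate}
\item[\rm 1.] The eight nodes of order three satisfy \eqref{cain}.
\item[\rm 2.] The four numbers $\im(\bar x_j(\A x)_j)$ are neither all positive nor all negative.
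\end{enumerate}
If some node of order three is not diagonally stable, Condition 1 alone is necessary and sufficient.
\end{theorem}
{\bf Proof.} If ${\mathcal K}(\A)$ is empty, so is $\cZ(\A)$, and Lemma \ref{int} applies. Otherwise $(x,\A x)\in L(id)$ for some $d$. The $j$th number in Condition 2 is $-d_j|x_j|^2$ for finite $d_j$, and $0$ for $d_j=\infty$. If Condition 2 fails, then $d$ or $-d$ is a positive zero. So both conditions are necessary.

Under Condition 1, the set $\cZ(\A)$ avoids the proper faces of $[0,\infty]^4$. The positive zeros then form an open and closed subset of $\cZ(\A)/\pm$. By Lemma \ref{conn}, this subset is empty as soon as one zero lies outside $\pm(0,\infty)^4$. Condition 2 provides such a zero; here, if $x_j=(\A x)_j=0$, we choose $d_j=0$. A node of order three that is not diagonally stable also provides one. Indeed, it has a zero by the rank bound, and this is a zero of $\A$ with a coordinate equal to $0$ or $\infty$. $\square$

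\begin{corollary}
A generic $5\times5$ matrix $\A$ is $D$-stable if and only if it is a $P$-matrix, its ten nodes of order four pass the test of Theorem \ref{four}, and no positive root of the polynomial $R_5(\A,\cdot)$, of degree $44$, has $\sigma_1,\dots,\sigma_4>0$.
\end{corollary}
{\bf Proof.} Combine Theorems \ref{degrees}, \ref{test} and \ref{four}. $\square$

\section{Examples}
\subsection{Order three}
Let $a_j=a_{jj}$ and $m_j=A([3]\setminus\{j\})$. Eliminating $d_2$ from the real and imaginary parts of $\det(\A+i\D)$ leaves a quadratic in $d_1$. Its discriminant, with $\tau=d_3^2$, is
$$R_3=\tau\,(a_1m_1-a_2m_2+a_3m_3-\det\A)^2-4(a_2\tau+a_3m_1)(a_1m_3\tau+m_2\det\A).$$
For $\A=\Cy_8$ this is $-4(\tau-3)^2$, in agreement with Section 1.3. Up to a constant factor,
$$\Delta_3=\prod_{\pm,\pm,\pm}\big(\sqrt{\det\A}\pm\sqrt{a_1m_1}\pm\sqrt{a_2m_2}\pm\sqrt{a_3m_3}\big).$$
Indeed, the product is a polynomial of degree $12=\deg\Delta_3$, and it is divisible by $\Delta_3$ by \eqref{cain} and Theorem \ref{boundary}.

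\subsection{A parameter-dependent family}
Section 7.4 of \cite{K26} examines the matrices
$$\A=\begin{pmatrix}1&0&p_1&p_2\\1&1&0&0\\1&1&1&0\\1&1&1&1\end{pmatrix}.$$
Here $A(\{1,3\})=A(\{1,3,4\})=1-p_1$ and $A(\{1,4\})=1-p_2$, and the other principal minors equal $1$. For $p_1,p_2<1$, seven of the eight inequalities \eqref{cain} hold automatically. The eighth is $2\sqrt{1-p_1}+\sqrt{1-p_2}>1$. As noted in \cite{K26}, the submatrix $\A[\{1,2,3\}]$ is not diagonally stable for $p_1\le-8$. The submatrix $\A[\{1,2,4\}]$ has the same form, with $p_2$ in place of $p_1$. So in the whole region $\min(p_1,p_2)\le-8$, Theorem \ref{four} shows that $\A$ is robustly $D$-stable if and only if $\max(p_1,p_2)<1$.

\subsection{Failure of convexity in order five}
Consider the $P$-matrix
$$\A=\begin{pmatrix}3&0&16&0&8\\-1&1&0&0&0\\0&-1&1&0&0\\-1&0&0&1&0\\0&0&0&-1&1\end{pmatrix}.$$
Its zeros are the solutions of
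$$3+id_1+\frac{16}{(1+id_2)(1+id_3)}+\frac8{(1+id_4)(1+id_5)}=0 .$$
We have $\cos\theta\cos\theta'\cos(\theta+\theta')\ge-1/8$, with equality only for $\theta\equiv\theta'\equiv\pm\pi/3\pmod\pi$. Taking real parts, we find that
$$\cZ(\A)=\{\pm\sqrt3\,(3,1,1,1,1),\ \pm\sqrt3\,(1,1,1,-1,-1)\}.$$
Thus $\cZ(\A)/\pm$ is disconnected. Every proper node is robustly $D$-stable, but $\A$ is not $D$-stable. The set ${\mathcal K}(\A)$ has only two points of rank at most two, so both are extreme. One of them has mixed signs. Hence neither Lemma \ref{conn} nor Theorem \ref{four} extends to order five.

\section*{Conclusions}
The delete/zero tree indexes the components of the algebraic boundary of $\cD_n$. For generic matrices, one univariate polynomial at each node decides $D$-stability. The following limitations should be kept in mind.
\begin{enumerate}
\item[-] For $n\ge5$ the test is proved to be conclusive only outside a proper algebraic subset, which may contain structured matrices of interest. For no $n\geq4$ do we decide which boundary points of $\cD_n$ belong to $\cD_n$.
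\item[-] For $m\ge4$ the polynomials $R_m$ and $\Delta_m$ are specified by elimination from \eqref{elim}. We have not expanded them.
\item[-] The number of nodes and the degrees grow exponentially. By Theorems \ref{degrees} and \ref{boundary}, such growth of the degree is unavoidable for exact polynomial criteria in the entries.
\end{enumerate}

\end{document}
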